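\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\hat{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\intX}{\mathbf{int}(\mathcal{X})}

\title{Smooth Reactive Navigation in Unknown Sphere Worlds with Order-Optimal Mean Detour and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed projection onto safety velocity cones is known to bring a fully actuated robot to its target from almost every point of an unknown sphere world. We obtain a quantitative version, with bounds independent of the number and sizes of the obstacles. Consider sphere worlds in $\R^n$, $n\ge2$, whose gaps exceed a known value $2\epsilon$ and whose target has clearance greater than $\epsilon$. We give a smooth static feedback that uses only the position and the distance and bearing to the nearest obstacle. The target attracts the interior of the free space except for one curve per obstacle. From starting points of clearance at least $\epsilon$, convergent paths are at most $\pi/2$ times as long as the straight segment. Averaged over a sphere of such points centered at the target, the relative detour is at most $1/(2(n-1))$ and the relative delay of the exponential decay is at most $1/(n-1)$. Both averages have the optimal order: every strategy with finite sensing range, even with memory and randomization, has mean relative detour at least $1/(4n)$ in some such world. The same lower bound holds for the delay under the nominal speed limit. In every dimension, the original discontinuous projection law can be forced into a mean relative detour above $1/4$ and an arbitrarily large mean delay.
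\end{abstract}

\section{Introduction}
Feedback methods for obstacle avoidance either rely on a map or react to local measurements. Sphere worlds are the standard test for both kinds. With a map, the navigation functions of Koditschek and Rimon \cite{KR} give safety and almost global convergence. Without one, Arslan and Koditschek \cite{AK} obtain these properties among separated and sufficiently curved convex obstacles.

Berkane \cite{B} proposed a particularly simple reactive law: project the nominal velocity onto the tangent cone of the free space, called the safety velocity cone. The main theorem of \cite{B} asserts almost global asymptotic stability in sphere worlds of any dimension. Smaili and Berkane \cite{SB} later observed that a saddle of this discontinuous law may attract a set of positive measure. They proved almost global stability for the smoothed law, among convex obstacles satisfying a curvature condition; see also \cite{SB2}. Hybrid feedback can remove the exceptional set \cite{Saw}. Path length is addressed by Cheniouni, Berkane and Tayebi \cite{CBT,CBT2}, whose avoidance maneuvers are locally optimal. To our knowledge, none of these works bounds the total length or the convergence time uniformly over sphere worlds.

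Uniform length bounds are central to two other subjects. Short paths through a known packing of balls are studied in discrete geometry \cite{LFT,GFT}. Navigation without a map is studied in the theory of online algorithms \cite{PY,KRR,BKS}, where the robot has memory and need not follow a continuous vector field.

\subsection{Contributions of the Paper}
We strengthen the sphere-world theorem of \cite{B}, and the sphere-world case of \cite{SB}, to uniform performance estimates of optimal order. As in the continuous laws of those papers, the robot measures only its position and the distance and bearing to the nearest obstacle, and the width $\epsilon$ of the avoidance layer must fit the gaps of the world (Assumption~\ref{as}).

We choose the gain of the smoothed projection so that the closed loop has an exact first integral near every spherical obstacle, whatever its unknown radius. The robot then leaves each layer on the ray along which it arrived. This identifies the exceptional set exactly (Theorem~\ref{th:goal}). For starting points outside the layers, Theorem~\ref{th:main} bounds the ratio of length to distance by $\pi/2$ on every convergent path. It also gives a relative detour and a relative delay of order $1/n$ on average over initial directions, and a tail bound for the detour that is exponential in $n$. Theorem~\ref{th:low} shows that no strategy of finite sensing range improves the order $1/n$, assuming the nominal speed limit in the case of the delay. The best constants are not determined. Proposition~\ref{pr} shows that the discontinuous law of \cite{B} violates both mean estimates.

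Several ingredients have precedents. Returning to the line from start to target is the rule of Bug2 \cite{LS}, which stores that line. Modulating the velocity also while leaving an obstacle is the tail effect of \cite{KB}. Replacing chords by arcs and averaging over lines is a classical geometric device. Lower bounds from random inputs go back to Yao \cite{Y}, and recursive random scenes appear in \cite{KRR}. What we add is the first integral, the resulting estimates for a smooth memoryless law, and the lower bound for balls.

\subsection{Organization of the Paper and Notation}
Section~\ref{s:tools} lists the classical facts that we use. Section~\ref{s:main} contains the controller and its analysis, and Section~\ref{s:low} the lower bound. Section~\ref{s:comp} examines the original projection law. Section~\ref{s:con} concludes.

{\bf Notation:} $\B(c,r)$ is the open ball with center $c$ and radius $r$. We write $\mathbf{int}(\mathcal A)$, $\partial\mathcal A$ and $\overline{\mathcal A}$ for interior, boundary and closure, and $\angle(x,y)$ for the angle between two vectors. The uniform probability measure on the unit sphere $\Sp$ is $\sigma$, and $v_p$ is the volume of the unit ball of $\R^p$. Throughout, $n\ge2$.

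\section{Classical tools}\label{s:tools}
The Wallis integrals $W_p:=\int_0^{\pi/2}\cos^pt\,dt$, $p>-1$, are decreasing and log-convex in $p$. They satisfy $W_{p-2}/W_p=p/(p-1)$ for $p>1$ and $pW_pW_{p-1}=\pi/2$ for $p>0$. Hence
\begin{equation}\label{e:W}
\sqrt{\pi/(2p+2)}\le W_p\le\sqrt{\pi/(2p)},\qquad p>0,
\end{equation}
and the ratio $\gamma_n:=W_{n-1}/W_n$ satisfies
\begin{equation}\label{e:gamma}
\sqrt{1+\tfrac1n}\le\gamma_n\le\sqrt{\tfrac n{n-1}}\le1+\tfrac1{2(n-1)}.
\end{equation}
This ratio decreases with $n$, starting from $\gamma_2=4/\pi$ and $\gamma_3=3\pi/8$.

We take two inequalities from \cite{M}. The first is $(\sin t/t)^3\ge\cos t$ on $(0,\pi/2)$. The second is Chebyshev's inequality: for a probability measure on an interval, $\int fg\le\int f\int g$ whenever $f\ge0$ is nondecreasing and $g\ge0$ is nonincreasing.

Finally, Hotelling's tube inequality (see \cite{JS}) states that the $r$-neighborhood of a curve of length $\ell$ in $\R^n$ has volume at most
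\begin{equation}\label{e:tube}
v_{n-1}r^{n-1}\ell+v_nr^n.
\end{equation}
Indeed, each edge of a polygonal curve adds at most $v_{n-1}r^{n-1}$ times its length, and one passes to the limit.

\section{Ray-restoring projection for safe navigation}\label{s:main}
\subsection{Problem Formulation}
The robot obeys $\dot x=u$ in the sphere world
\[
\X:=\overline{\B(c_0,r_0)}\setminus\bigcup_{i=1}^M\B(c_i,r_i).
\]
The target is the origin, and the nominal law is $\kappa_0(x)=-kx$ with $k>0$. Let $\dd(x)$ be the distance from $x$ to the complement of $\X$. The robot knows a number $\epsilon>0$ with the following property.

\begin{assumption}\label{as}
The balls $\Oh_i:=\overline{\B(c_i,r_i+\epsilon)}$, $1\le i\le M$, are pairwise disjoint and contained in $\B(c_0,r_0-\epsilon)$. Moreover, $L_0:=\dd(0)-\epsilon>0$.
\end{assumption}

Every sphere world with separated obstacles and an interior target satisfies this for all small $\epsilon$.

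For a path starting at $x_0\ne0$, let $\ell(x_0)$ be its length, with $\ell=\infty$ if it does not converge to the target. Its \emph{relative detour} is $\ell(x_0)/\|x_0\|-1$. Its \emph{delay} $\Delta(x_0)\in[0,\infty]$ is the least number such that
\begin{equation}\label{e:delay}
\|x(t)\|\le e^{-k(t-\Delta(x_0))}\|x_0\|\quad\text{for all }t\ge0.
\end{equation}
Detour and delay vanish for the unobstructed nominal motion. We want to keep both small.

\subsection{The Control Law}
Fix a $C^\infty$ function $w:\R\to[0,\infty)$ with $w(0)>0$ and $w=0$ on $[\epsilon,\infty)$. For example, take $w(y)=e^{-\epsilon/(\epsilon-y)}$ for $y<\epsilon$. Apply $u=\kappa(x)$, where
\begin{align}
\kappa(x)&:=\big(I_n-\phi(x)\nabla\dd(x)\nabla\dd(x)^\top\big)\kappa_0(x),\label{e:law}\\
\phi(x)&:=\frac{\|x\|\,w(\dd(x))}{\dd(x)+\|x\|\,w(\dd(x))}.\label{e:gain}
\end{align}
Where $\dd\ge\epsilon$ this means $\kappa=\kappa_0$, so a sensor of range $\epsilon$ suffices. The law differs from the smoothed laws of \cite{B,SB} in two ways. The projection stays active when $\kappa_0$ points away from the obstacle, and $\phi/(1-\phi)$ is proportional to the distance to the target.

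\begin{theorem}[Safety]\label{th:safe}
Under Assumption~\ref{as}, the field \eqref{e:law} is $C^\infty$ on $\X$ and $\|\kappa(x)\|\le k\|x\|$. Solutions are unique and exist for all $t\in\R$, and both $\intX$ and $\partial\X$ are invariant. The norm $\|x\|$ decreases strictly in $\intX\setminus\{0\}$, and the origin is locally exponentially stable.
\end{theorem}
\begin{proof}
Near $\{x\in\X:\dd(x)\le\epsilon\}$, both $\dd$ and $\|x\|$ are smooth on $\X$ and the denominator in \eqref{e:gain} is positive. Elsewhere $\phi=0$. On $\partial\X$ we have $\phi=1$, so $\kappa$ is tangent to the boundary of the compact manifold $\X$. This gives completeness and invariance. The other claims follow from $0\le\phi<1$ in $\intX$, from $x^\top\kappa\le-k(1-\phi)\|x\|^2$, and from $\kappa=\kappa_0$ near the origin.
\end{proof}

\subsection{Passing One Obstacle}
Fix an obstacle and drop its index. Put $D:=\|c\|$, $\hat r:=r+\epsilon$ and $q:=\hat r/D<1$. For $x\in\Oh\cap\X$ define
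\begin{gather*}
s:=\|x\|,\qquad\rho:=\|x-c\|,\\
\alpha:=\angle(x,c),\quad\theta:=\angle(x-c,c),\quad\beta:=\theta-\alpha.
\end{gather*}
Then $\alpha<\pi/2$ and $\beta=\angle(x,x-c)$. The triangle $0,c,x$ gives
\begin{equation}\label{e:tri}
\begin{gathered}
\rho\sin\beta=D\sin\alpha,\qquad s\sin\beta=D\sin\theta,\\
s=D\cos\alpha+\rho\cos\beta.
\end{gathered}
\end{equation}
In $\Oh$, the vector $\kappa(x)$ is a linear combination of $x$ and $c$. A solution off the axis $\R c$ therefore stays in one open half-plane bounded by that axis while it is in $\Oh$. From $\kappa=-kx+k\phi s\cos\beta\,\nabla\dd$ we obtain
\begin{equation}\label{e:ode}
\begin{aligned}
\dot s&=-ks(1-\phi\cos^2\beta),&\dot\alpha&=k\phi\sin\beta\cos\beta,\\
\dot\rho&=-ks(1-\phi)\cos\beta,&\dot\theta&=kD\sin\theta/\rho.
\end{aligned}
\end{equation}

\begin{lemma}[First Integral]\label{l:int}
Along a solution in $\Oh\cap\intX$ off the axis, the quantity
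\begin{equation}\label{e:J}
J:=\ln\tan\frac\alpha2-D\int_\rho^{\hat r}\frac{w(y-r)}{y(y-r)}\,dy
\end{equation}
is constant. The solution enters and leaves $\Oh$ at finite times, at the two points where one ray from the origin meets $\partial\Oh$. These points coincide if the ray is tangent.
\end{lemma}
\begin{proof}
Write $f:=w(\rho-r)/(\rho-r)$, so that $\phi=(1-\phi)sf$. By \eqref{e:tri} and \eqref{e:ode},
\[
\frac{\dot\alpha}{\sin\alpha}=\frac{kD\phi\cos\beta}{\rho}=-\frac{Df}{\rho}\,\dot\rho,
\]
and thus $\dot J=0$. The first term of $J$ is negative, and the integral diverges as $\rho\downarrow r$. Hence $\rho$ stays away from $r$, and $\phi$ stays away from $1$. By \eqref{e:ode}, $s$ decreases at a rate bounded below, so the solution leaves $\Oh$ in both time directions. At both ends $\rho=\hat r$, so the two values of $\alpha$ agree. The half-plane is also the same.
\end{proof}

Suppose that a ray from the origin makes the angle $\alpha_0\in(0,\arcsin q)$ with $c$. Define $\xi\in(0,\pi/2)$ by $\sin\alpha_0=q\cos\xi$. The ray meets $\partial\Oh$ at the distances $s_\pm=D\cos\alpha_0\pm\hat r\sin\xi$. Put
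\begin{gather*}
C_1:=s_+-s_-=2\hat r\sin\xi,\qquad C_2:=\ln(s_+/s_-),\\
G_j(\xi):=\frac1{\sin\xi}\int_0^\xi\cos^{1-j}t\,dt,\qquad j=1,2.
\end{gather*}
The nominal motion along this chord has length $C_1$ and duration $C_2/k$. The function $G_j$ is the mean of $\cos^{-j}t$ on $[0,\xi]$ with weight $\cos t$. It is therefore nondecreasing and at least $1$.

\begin{lemma}[Cost of a Passage]\label{l:cost}
The solution entering $\Oh$ along this ray crosses it with length at most $G_1(\xi)C_1$ and in time at most $G_2(\xi)C_2/k$. Moreover, $C_j/\sin\xi$ is nonincreasing in $\xi$ for $j=1,2$.
\end{lemma}
\begin{proof}
\emph{Length.} The vector $\kappa$ is a convex combination of $\kappa_0$ and its tangential part, so $\|\kappa\|\le ks(1-\phi+\phi\sin\beta)$. With the decreasing function $P(y):=\sqrt{(1-y)/(1+y)}$, this gives
\[
\|\kappa\|+\dot s\le ks\phi\sin\beta(1-\sin\beta)=s|\dot\alpha|P(\sin\beta).
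\]
The integral of the left side is the length minus $C_1$.

At $\beta=\pi/2$ we have $\dot\beta=\dot\theta>0$. Hence $\beta$ crosses $\pi/2$ exactly once, and $\rho$ first decreases and then increases. By \eqref{e:J}, $\alpha$ is the same nonincreasing function of $\rho$ on both halves of the passage. The two points with a given $\rho$ thus lie on one ray, and their values of $s$ add up to $2D\cos\alpha$.

Add the two halves and substitute $b=D\sin\alpha$. Since $b\le\hat r$ and $\sin\beta=b/\rho\ge b/\hat r$, the length minus $C_1$ is at most
\[
2\int_{\hat r\cos\xi}^{\hat r}P(b/\hat r)\,db=2\hat r(\xi-\sin\xi).
\]
So the length is at most $2\hat r\xi=G_1(\xi)C_1$.

\emph{Time.} Since $\dot\theta\ge(k/q)\sin\theta$, the duration $T$ satisfies $kT\le q\int d\theta/\sin\theta$, taken between entry and exit. We evaluate this along the arc of $\partial\Oh$ with the same endpoints, parametrized by $\beta\in[\pi/2-\xi,\pi/2+\xi]$. On this arc, \eqref{e:tri} gives $d\theta/d\beta=s/(D\cos\alpha)$ and
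\[
\frac{d\theta}{\sin\theta}=\frac{d\beta}{\sin\beta\cos\alpha},\qquad\frac{ds}{s}=-\frac{q\sin\beta}{\cos\alpha}\,d\beta.
\]
In terms of the decreasing function $V(t):=(1-q^2\cos^2t)^{-1/2}$,
\[
kT\le2q\int_0^\xi\frac{V(t)}{\cos t}\,dt,\qquad C_2=2q\int_0^\xi V(t)\cos t\,dt.
\]
Chebyshev's inequality for $V$ and $\cos^{-2}t$, with the measure $\cos t\,dt/\sin\xi$, yields $kT\le G_2(\xi)C_2$. Finally, $C_1/\sin\xi$ is constant, and $C_2/\sin\xi$ is a running mean of the decreasing function $2qV$.
\end{proof}

\subsection{Euclidean Sphere Worlds}
\begin{theorem}[Motion to Goal]\label{th:goal}
Under Assumption~\ref{as} and the law \eqref{e:law}, every solution in $\intX$ converges to the origin, except for those on $M$ orbits. The $i$-th of these orbits converges to the unstable equilibrium $\bar x_i:=(1+r_i/\|c_i\|)c_i$. In particular, the origin is almost globally asymptotically stable.
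\end{theorem}
\begin{proof}
In the outer layer $\|x-c_0\|\ge r_0-\epsilon$ we have
\[
\dot\dd\ge k(1-\phi)(r_0-\epsilon-\|c_0\|)\ge k(1-\phi)L_0.
\]
An interior solution therefore leaves this layer in finite time and does not return.

On the axis of $\Oh_i$ we have $\kappa=(1-\phi)\kappa_0$. The axial segment of $\Oh_i\cap\intX$ behind the obstacle is part of a single orbit, which tends to $\bar x_i$. Solutions on the segment facing the target leave $\Oh_i$. So do all solutions off the axis, by Lemma~\ref{l:int}.

Any interior solution outside these $M$ orbits thus reaches $\{\dd\ge\epsilon\}$. From then on it follows a ray toward the origin, and it returns to that ray after each passage. As $\|x\|$ decreases, it crosses each $\Oh_i$ at most once more, and eventually $\dot x=-kx$. The $M$ orbits and $\partial\X$ have measure zero. Every neighborhood of $\bar x_i$ therefore contains points attracted to the origin, so $\bar x_i$ is unstable.
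\end{proof}

Solutions starting exactly on $\partial\X$ remain there. For the performance estimates we start outside the layers, and we write
\[
\Omega_L:=\{\omega\in\Sp:\dd(L\omega)\ge\epsilon\}.
\]
When $\Omega_L=\Sp$, the integrals below are means over the starting points at distance $L$ from the target. The following is our main result.

\begin{theorem}[Sphere Worlds]\label{th:main}
Under Assumption~\ref{as} and the law \eqref{e:law}, the following hold for every $L>0$.
\begin{enumerate}
\item If $\omega\in\Omega_L$ and $L\omega$ is not on an exceptional orbit, then $\ell(L\omega)\le\frac\pi2L$. At most $M$ directions are excluded.
\item The detour satisfies
\[
\int_{\Omega_L}\!\Big(\frac{\ell(L\omega)}L-1\Big)d\sigma\le\gamma_n-1\le\frac1{2(n-1)}.
\]
\item For every $\lambda\ge1$,
\[
\sigma\{\omega\in\Omega_L:\ell(L\omega)\ge\lambda L\}\le3\lambda^{-3(n-1)/2}.
\]
\item If $L\ge L_0$, the delay in \eqref{e:delay} satisfies
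\[
\int_{\Omega_L}\Delta(L\omega)\,d\sigma\le\frac{\ln(L/L_0)}{(n-1)k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If the segment $[0,L\omega]$ contains a whole chord of $\Oh_i$, denote its parameters by $\xi_i,C_{1i},C_{2i}$. Otherwise put $C_{1i}=C_{2i}=0$ and omit the corresponding terms below. The chords are disjoint and avoid $\B(0,L_0)$, so
\begin{equation}\label{e:sum}
\sum_iC_{1i}\le L,\qquad\sum_iC_{2i}\le\ln(L/L_0),
\end{equation}
the latter when $L\ge L_0$.

Let $\omega\in\Omega_L$. By Lemma~\ref{l:int}, the point $L\omega$ can be exceptional only if $\omega=c_i/\|c_i\|$ for some $i$. If it is not exceptional, its path is the segment with each chord replaced by a passage. The function $kt-\ln(L/\|x(t)\|)$ is nondecreasing and changes only during passages. Lemma~\ref{l:cost} gives
\begin{align}
\ell/L&\le1+\sum_i(C_{1i}/L)\big(G_1(\xi_i)-1\big),\label{e:len}\\
k\Delta&\le\sum_iC_{2i}\big(G_2(\xi_i)-1\big).\label{e:time}
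\end{align}
Item 1 follows because $G_1\le\pi/2$.

Introduce on $(0,\pi/2)$ the probability measure
\[
d\mu:=\frac{n-1}{W_n}\sin^2\xi\,\cos^{n-2}\xi\,d\xi.
\]
By Fubini's theorem, $\int G_j\,d\mu=W_{n-j}/W_n$. This equals $\gamma_n$ for $j=1$ and $n/(n-1)$ for $j=2$.

Fix $i$. Under $\sigma$, the angle $\alpha_0=\angle(\omega,c_i)$ has density proportional to $\sin^{n-2}\alpha_0$. Since $\sin\alpha_0=q\cos\xi$, the variable $\xi_i$ has density proportional to $V(\xi)\cos^{n-2}\xi\sin\xi$. The image of the measure $C_{ji}\,d\sigma$ under $\xi_i$ is thus a constant times
\[
V(\xi)\,\frac{C_j(\xi)}{\sin\xi}\,\mathbf 1_{\{s_+(\xi)\le L\}}\,d\mu.
\]
All three factors are nonincreasing, by Lemma~\ref{l:cost} and because $s_+$ increases with $\xi$. For every nondecreasing $G\ge0$, Chebyshev's inequality now gives
\begin{equation}\label{e:avg}
\int_{\Sp}C_{ji}\,G(\xi_i)\,d\sigma\le\int G\,d\mu\int_{\Sp}C_{ji}\,d\sigma.
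\end{equation}
The summands in \eqref{e:len} and \eqref{e:time} are nonnegative, so their integrals over $\Omega_L$ are bounded by their integrals over $\Sp$. Items 2 and 4 follow from \eqref{e:avg} with $G=G_j-1$ and from \eqref{e:sum}.

For item 3, let $p=3(n-1)/2$. By \eqref{e:sum}, \eqref{e:len} and convexity,
\[
(\ell/L)^p\le1+\sum_i(C_{1i}/L)\big(G_1(\xi_i)^p-1\big).
\]
Using \eqref{e:avg}, the bound $G_1(\xi)^3\le1/\cos\xi$, and \eqref{e:W}, we get
\[
\int_{\Omega_L}(\ell/L)^pd\sigma\le\int G_1^p\,d\mu\le\frac{2W_{(n+1)/2}}{W_n}\le2\sqrt2.
\]
Markov's inequality completes the proof.
\end{proof}

The constant $\pi/2$ cannot be lowered even with a map: place the start and the target near opposite poles of a ball of radius much larger than $\epsilon$. In item 4, $k^{-1}\ln(L/L_0)$ is the nominal time needed to reach $\B(0,L_0)$, inside which the motion is unobstructed. We call the ratio of $\Delta$ to this time the \emph{relative delay}. For example, if $n=3$ and $\Omega_L=\Sp$, the obstacles add on average less than $18\%$ to the length and at most $50\%$ to this time, however many there are.

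\section{A lower bound for all local strategies}\label{s:low}
We now allow the robot unlimited memory, computation and randomization. It also learns an entire obstacle as soon as it comes within range of it.

\begin{definition}
A \emph{strategy} assigns, measurably, to each world, initial point and independent random seed a continuous, locally rectifiable path in the free space starting at that point. It has \emph{range} $R$ if the following holds. Let $x$ be its path in one world, and let a second world with the same workspace have the same obstacles at distance at most $R$ from $x([0,t])$. Then, for the same initial point and seed, the two paths agree on $[0,t]$.
\end{definition}

On worlds satisfying Assumption~\ref{as}, the law \eqref{e:law} is a strategy of range $\epsilon$.

\begin{theorem}[Optimality]\label{th:low}
Let $k,\epsilon,R>0$, and let $a>0$ be small enough in terms of $n$. For every strategy of range $R$, there are a sphere world satisfying Assumption~\ref{as} and a radius $L$, with $\Omega_L=\Sp$ and $L_0\ge aL$, such that
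\begin{equation}\label{e:low}
\int_{\Sp}\Big(\frac{\E\,\ell(L\omega)}L-1\Big)d\sigma\ge\frac1{4n}.
\end{equation}
If the paths are absolutely continuous with $\|\dot x\|\le k\|x\|$, then also
\begin{equation}\label{e:lowtime}
\int_{\Sp}\E\,\Delta(L\omega)\,d\sigma\ge\frac{\ln(1/a)}{4nk}.
\end{equation}
For $n\ge3$ and any $\eta>0$, \eqref{e:low} also holds in some such world in which every $L\omega$ is joined to the target by a free path of length at most $(1+\eta)L$.
\end{theorem}

In these worlds, Theorem~\ref{th:main} bounds the two means for \eqref{e:law} by $1/(2(n-1))$ and $\ln(1/a)/((n-1)k)$. The last assertion shows that, for $n\ge3$, the loss can be caused by the lack of a map alone.

The proof adds one scale of random obstacles at a time. A \emph{$\delta$-packing} of an open shell $S=\{a<\|x\|<b\}$ is a finite family of balls whose closed $\delta$-neighborhoods are pairwise disjoint and contained in $S$. In the next lemma the paths may move anywhere in $\R^n$ outside the balls. Put $K_0:=1+1/(4n)$.

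\begin{lemma}\label{l:force}
There is $K\in(K_0,3/2)$, depending only on $n$, such that every $\lambda\in[1,K)$ has the following property. For every shell $S=\{a<\|x\|<b\}$ with $H:=b-a\le a$, there are $\delta>0$ and a random $\delta$-packing of $S$ such that
\[
\E\min(\ell,KH)\ge\lambda H
\]
for every strategy of range $\delta$ and every initial point of norm $b$. Here $\ell$ is the length traveled until $\|x\|=a$, and $\ell=\infty$ if this never happens.
\end{lemma}
\begin{proof}
Call $\lambda$ \emph{forced} if it has this property. The empty packing shows that $1$ is forced. It suffices to treat strategies that always reach the inner sphere. Indeed, one can switch at time $T$ to radial motion, bypassing balls along great circles, and then let $T\to\infty$. We stop all paths at the inner sphere. Implied constants depend only on $n$.

\emph{Step 1: choice of $K$.} For $\lambda\ge1$ put $\psi:=\arccos(1/\lambda)$ and
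\begin{align*}
m(\lambda)&:=\lambda\sin\psi-\psi=\max_{0\le t\le\pi/2}(\lambda\sin t-t),\\
I(\lambda)&:=\int_\psi^{\pi/2}(1-\lambda\cos t)\cos^{n-1}t\,dt.
\end{align*}
Then $m$ increases and $I$ decreases. Since $m'(\lambda)=\sin\psi\le\sqrt{2(\lambda-1)}$, we have $m(K_0)\le\frac{\sqrt2}{12}n^{-3/2}$. Extending the integral to $[0,\pi/2]$ and using $\cos t\ge1/K_0$ on $[0,\psi]$ gives
\[
I(K_0)\ge W_n(\gamma_n-K_0)+K_0^{1-n}m(K_0).
\]
By \eqref{e:W} and \eqref{e:gamma}, $W_n\ge n^{-1/2}$ and $\gamma_n-K_0\ge3/(16n)$. By Bernoulli's inequality, $2K_0-K_0^{1-n}\le11/8$. Hence
\[
I(K_0)-2K_0m(K_0)\ge\Big(\frac3{16}-\frac{11\sqrt2}{96}\Big)n^{-3/2}>0.
\]
Choose $K$ slightly larger than $K_0$ with $g:=I(K)-2Km(K)>0$. Then
\begin{equation}\label{e:g}
I(\lambda)-2Km(\lambda)\ge g,\qquad1\le\lambda\le K.
\end{equation}

\emph{Step 2: adding a scale.} Suppose that $\lambda<K$ is forced. Take $0<\vartheta<1/8$ with $\pi\vartheta/2\le K-\lambda$, and put $r:=\vartheta H$. Cut $S$ into $N$ shells of thickness $h=H/N\le\vartheta r$. Fill them independently with random packings that force $\lambda$, and let $\delta<h/2$ be a lower bound for their parameters.

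Translate the lattice $10H\mathbb Z^n$ uniformly at random. At each of its points $c$ with $a+2r<\|c\|<b-2r$, insert $\B(c,r)$ and delete the small balls within distance $h$ of it. The result is a $\delta$-packing. The inserted and deleted balls, with their $\delta$-neighborhoods, lie in $\B(c,r+2h)$.

Consider the cube of side $10H$ centered at the initial point. Only the lattice point $c$ in this cube can affect the first $KH$ units of length. In computing $\min(\ell,KH)$ we may therefore make the insertion at this point only. The point $c$ is uniform in the cube. Let $\B^+:=\overline{\B(c,r+4h)}$ if a ball is inserted, and $\B^+:=\emptyset$ otherwise. The initial point is outside $\B^+$.

\emph{Step 3: cost away from the large ball.} The \emph{level} of a path is the running minimum of $\|x\|$. The $j$-th \emph{stage} is the part between the first visits to the levels $b-(j-1)h$ and $b-jh$. Let $\ell_j$ be its length truncated at $Kh$. Call the stage \emph{far} if it starts outside $\B^+$.

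Condition on $c$, the seed and the first $j-1$ small packings. These determine the path up to the start of stage $j$. If that stage is far, its first $Kh$ units of length avoid $\B(c,r+2h)$. They constitute a strategy of range $\delta$ for the $j$-th packing, so the conditional mean of $\ell_j$ is at least $\lambda h$.

The differences between the $\ell_j$ and their conditional means are martingale differences bounded by $2h$. Let $Q$ be the largest modulus of their partial sums. Doob's inequality gives $\E Q\le4h\sqrt N$. Every run of consecutive far stages has length at least $\lambda$ times its drop in level, minus $2Q$.

\emph{Step 4: cost of an encounter.} Let $\Gamma$ be the path in the world with no insertion or deletion. It is independent of $c$. The actual path agrees with $\Gamma$ up to the first point $Z$ of $\Gamma$ in $\B^+$, if there is one. If $Z$ exists and its level $z$ exceeds $\|c\|+r\sin\psi$, put
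\[
\zeta:=\arcsin\min\{1,(z-\|c\|)/r\}.
\]
Otherwise put $\zeta:=\psi$. Define
\[
F(c):=\int_\psi^\zeta(1-\lambda\cos t)\,dt\in[0,\pi/2].
\]
Let $\chi(c)$ be the indicator that the first $KH$ units of $\Gamma$ meet $\B^+$. We claim that
\begin{multline}\label{e:path}
\min(\ell,KH)\ge\lambda H+rF(c)\\
-r\big(2m(\lambda)+O(\sqrt\vartheta)\big)\chi(c)-6Q-5h.
\end{multline}
If $\ell\ge KH$, this follows from the choice of $\vartheta$. If $Z$ does not exist, all stages are far and Step 3 applies. So assume that $\ell<KH$ and that $Z$ exists. Then $\chi=1$.

Define the \emph{surplus} of a piece of the path as its length minus $\lambda$ times its drop in level. We use twice that a path avoiding $\B(c,r)$ has length at least $r$ times the angle between its endpoints, seen from $c$.

If $\zeta=\psi$, let $Z':=Z$. Otherwise let $Z'$ be the first point of the actual path with norm $\|c\|+r\sin\psi$. For every $y$,
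\[
0\le\|y\|-\|c\|-\frac{(y-c)^\top c}{\|c\|}\le\frac{\|y-c\|^2}{2\|c\|}.
\]
Recall that $\|c\|\ge H$, $h\le\vartheta r$ and $\|Z\|\ge z$. When $\zeta>\psi$, the latitude $\pi/2-\angle(y-c,c)$ is therefore at most $\psi$ at $y=Z'$, and at least $\zeta-O(\sqrt\vartheta)$ at $y=Z$. Between these points the level drops by at most $r(\sin\zeta-\sin\psi)+4h$. In either case, the surplus from $Z$ to $Z'$ is at least $rF(c)-O(\sqrt\vartheta)r$.

Among the stages starting at or after $Z'$, consider the first and the last that are not far, if any. Let $Y,Y'\in\B^+$ be their starting points, and let $2t$ be the angle between them seen from $c$. The length from $Y$ to $Y'$ is at least $2rt$. The drop in level is $\|Y\|-\|Y'\|\le2r\sin t+8h$. The surplus is thus at least $-2rm(\lambda)-O(\vartheta)r$.

The rest of the path consists of at most three runs of far stages and at most three further stages or parts of stages. Its surplus is at least $-6Q-3\lambda h$. Summing proves \eqref{e:path}.

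\emph{Step 5: averaging over $c$.} Fix $\Gamma$. By \eqref{e:tube},
\[
\int\chi(c)\,dc\le v_{n-1}r^{n-1}H\big(K+O(\vartheta)\big).
\]
Next fix $t\in(\psi,\pi/2)$ and $D\in(a+2r,b-2r)$. Let $y$ be the first point of $\Gamma$ with norm $D+r\sin t$. If $\|c\|=D$ and $\|c-y\|\le r$, then $Z$ occurs no later than $y$, so $\zeta\ge t$. Since
\[
\|c-y\|^2=r^2\sin^2t+D\|y\|\,\Big\|\frac cD-\frac y{\|y\|}\Big\|^2,
\]
these points $c$ form a cap of area $v_{n-1}(r\cos t)^{n-1}(1+O(\vartheta))$.

We need this cap to lie in the cube. To ensure that it does, modify the strategy at the outset. Once it has traveled the length $KH$, let it retrace its path to the initial point and then descend the ray through that point, bypassing each ball along the shorter great-circle arc. This does not change $\min(\ell,KH)$. All balls in $S$ have diameter less than $H$, so $\Gamma$ now stays within $2H$ of its initial point, and the cap lies in the cube.

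Integration over $D$ and $t$ gives
\[
\int F(c)\,dc\ge v_{n-1}r^{n-1}H\big(I(\lambda)-O(\vartheta)\big).
\]
Together with \eqref{e:g} and \eqref{e:path}, we obtain
\begin{multline*}
H^{-1}\E\min(\ell,KH)\\
\ge\lambda+v_{n-1}(\vartheta/10)^n\big(g-O(\sqrt\vartheta)\big)-O(N^{-1/2}).
\end{multline*}
For $\vartheta$ small and then $N$ large, $\lambda+v_{n-1}(\vartheta/10)^ng/2$ is therefore forced. If the supremum of the forced numbers were less than $K$, one $\vartheta$ would serve for all of them, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $a$ satisfy $K(1-a)>K_0$. Work first with $L=1$ and the workspace $\overline{\B(0,2)}$. Cut $\{a<\|x\|<1\}$ into shells of thickness $h\le a$ and outer radii $b_j$. Fill them independently with the packings of Lemma~\ref{l:force} for some $\lambda<K$, and let $\delta<h/2$ bound their parameters from below.

Dilation by a factor $L\ge\max(\epsilon,R)/\delta$ produces worlds that satisfy Assumption~\ref{as}, $\Omega_L=\Sp$ and $L_0\ge aL$. In the undilated picture, the given strategy has range $\delta$. The relative detour, the delay and the speed limit are unchanged by dilation.

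Start from a uniformly random $\omega$. Let $\ell_j$ be the length of stage $j$ truncated at $Kh$, with $\ell_j=Kh$ if the stage is never completed. Put $U:=\sum_j(Kh-\ell_j)\ge0$. Conditioning as in Step 3 gives $\E U\le K-\lambda$. On every path,
\[
\min(\ell,K)\ge K(1-a)-U.
\]
During the first $Kh$ units of stage $j$ we have $\|x\|\le b_j+2h$. The speed limit therefore implies
\[
k\Delta\ge\sum_j\frac{Kh}{b_j+2h}-\frac Ua-\ln\frac1a.
\]
The sum tends to $K\ln(1/a)$ as $h\to0$. Take $\lambda$ close to $K$ and $h$ small. Choose a realization of the packing for which the mean of $U$, over $\omega$ and the seed, is at most $K-\lambda$. Since $K>K_0$, this gives \eqref{e:low} and \eqref{e:lowtime}.

For the last assertion, take a finite subset of $\Sp$ that is $\eta$-dense for the geodesic distance, and rotate it uniformly and independently. Delete every ball that meets one of the corresponding rays. An arc of $\Sp$ followed by a ray is now a free path of length at most $1+\eta$.

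The deletion changes $\min(\ell,K)$ only if the first $K$ units of the original path pass within $h$ of a ray inside the shell. That part of the path is independent of the rotation and is covered by $O(1/h)$ balls of radius $h$. The probability of a change is thus $O(h^{n-2})$, with a constant depending on $n,a,\eta$. For $n\ge3$ and small $h$, we still have $\E\min(\ell,K)>K_0$, and we choose a realization as before.
\end{proof}

\section{Comparison with the original projection law}\label{s:comp}
The discontinuous law of \cite{B} applies $\kappa_0$, except that it removes the normal component at boundary points where $\kappa_0$ points out of $\X$. A robot that hits a ball off its axis slides along a meridian with $\dot\theta=kD\sin\theta/r$. It leaves along a tangent ray through the target. Seen from the target, the ball is a cap of $\Sp$, and directions in the cap are \emph{pushed} away from its center to its rim. Successive obstacles can therefore focus the trajectories.

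\begin{proposition}\label{pr}
Let $n\ge2$ and $\eta,T>0$. There is a sphere world with workspace $\overline{\B(0,2)}$, whose obstacles have disjoint closures contained in $\{0.01<\|x\|<1\}$, in which the discontinuous law of \cite{B} satisfies
\[
\sigma\{\omega:\ell(\omega)>1.28\ \text{and}\ \Delta(\omega)>T\}\ge1-\eta.
\]
\end{proposition}
\begin{proof}
\emph{Focusing.} Fix $\tau\in(0,1/8]$ with $(1+3\tau)^{1-n}>1-\eta$. First consider, in $\R^{n-1}$, the push out of a ball with center $p$ and radius $2\tau$, where $\|p\|=1+\tau$. If $\|y\|\le1$ and $t:=\|y-p\|\le2\tau$, then
\[
-\frac{y^\top(y-p)}t=\frac{\|p\|^2-\|y\|^2-t^2}{2t}\ge\frac12-\tau\ge\frac38.
\]
Thus $\|y\|$ decreases by more than one third of the distance moved.

Choose finitely many centers $p$ such that every $y$ with $1-\tau/4\le\|y\|\le1$ is at distance less than $3\tau/2$ from one of them. Apply their pushes in turn. A point starting in this annulus moves a total distance of at least $\tau/2$. Hence this round of pushes maps the unit ball into the ball of radius $1-\tau/6$.

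The strict inequalities persist on $\Sp$ for caps of sufficiently small radius $a$, after rescaling by $a$. Repeated rounds therefore map such a cap into any prescribed neighborhood of its center. All pushing caps lie in the concentric cap of radius $(1+3\tau)a$. Their radii sum to $O(a)$, with a constant depending only on $n$ and $\tau$. We realize them by obstacles in successive disjoint shells just inside the unit sphere, of total thickness $O(a)$.

By Vitali's covering theorem, there are finitely many disjoint closed caps, with centers $\omega_j$ and arbitrarily small radii $(1+3\tau)a_j$, whose concentric caps of radii $a_j$ have total measure at least $1-\eta$. We treat the cones over these caps separately.

\emph{Slowing.} Fill almost all of the remaining range of radii, from $1-O(a_j)$ down to $0.01$, with consecutive disjoint thin shells. In each, place one ball that spans the shell, all balls having the same very small angular radius. Keep the centers in a fixed plane through the origin and $\omega_j$. Follow the solution arriving along $\omega_j$, and place each center off its current ray by the same much smaller angle, on alternating sides. The deflections cancel in pairs, so the balls remain in the $j$-th cone.

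A ball of radius $r$ occupies a shell of thickness $2r$. The robot slides on it for a length $(\pi/2+o(1))r$, while $\|x\|$ decreases by $(1+o(1))r$. The total excess length can thus be made arbitrarily close to $0.99(\pi-2)/4>0.28$. The time spent on the first ball tends to infinity as the offset angle tends to zero, so the delay can be made larger than $T$.

All these contacts are transversal and off the axes. Both strict inequalities therefore hold for incoming directions in a neighborhood of $\omega_j$. It remains to focus the cap of radius $a_j$ into that neighborhood.
\end{proof}

In the same world and for small $\epsilon$, the law \eqref{e:law} has mean length at most $\gamma_n\le4/\pi<1.274$ and mean delay at most $\ln(100)/((n-1)k)$.

\section{Conclusion}\label{s:con}
A suitable gain makes the smoothed projection return the robot to its ray after every spherical obstacle. Under Assumption~\ref{as} this gives almost global convergence with one exceptional interior orbit per obstacle. For starting points outside the avoidance layers, it also gives a mean relative detour and delay of order $1/n$. No strategy of finite range improves this order, subject to the nominal speed limit for the delay. Asymptotically, the best constant in the mean detour lies between $1/4$ and $1/2$, and its value is left open. Estimates for nonspherical obstacles, for which the first integral \eqref{e:J} is not available, are also left open.

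\end{document}
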